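# Does gradient descent sample the Gibbs measure? Basin volumes in a weakly constrained model of confluent tissues

Claude

*Autonomous unpublished manuscript*

## Abstract

**We consider the mean field model of confluent tissues in which $M=\alpha N$ random quadratic forms on the sphere must equal a target $p_0$, and we ask how the solutions found by gradient flow from a random start are distributed. We answer rigorously when $\alpha$ and $p_0/p_G$ are below a small constant independent of $N$, where $p_G=1/(2\sqrt\alpha)$. For $p_0=0$, once an exponentially rare event is discarded, the relative entropy between the law of the endpoint and the zero temperature Gibbs measure is $O(\alpha)$ uniformly in $N$. Plain gradient descent is then an almost exact sampler. For $p_0>0$ this entropy equals $M^2p_0^4/N$, up to a bounded additive error and a relative error that vanishes with the two small parameters, and we identify the bias responsible for it. In the limit $\alpha\to0$ the bias creates, beyond $p_0=\sqrt{p_G}$, an isolated slow mode that typical solutions do not have.**

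## 1 Introduction

In Vertex and Voronoi models of confluent tissues, each cell pays an energy for deviating from a target shape. In the liquid phase all the targets can be met at once, and the configurations of zero energy form a manifold of high dimension. Theory describes this manifold through the zero temperature Gibbs measure, while simulations usually reach it by a quench from a random configuration. The two descriptions agree only if most solutions have basins of attraction of about the same volume. For granular packings this is Edwards' hypothesis [3], which has been tested by measuring basin volumes in small systems [4].

The same issue arises in overparametrized regression. For a linear model with Gaussian initialization, gradient descent is an orthogonal projection and samples the interpolating solutions exactly [5]. Whether something similar holds for non-linear models is debated, largely on numerical grounds [6, 7].

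The model introduced in [1] belongs to both settings. Kamali and Urbani [2] derived its dynamical mean field theory (DMFT). They found that gradient descent reaches zero energy beyond the replica symmetry breaking point, and remarked that its stationary measure need not be the Gibbs measure. For this class of random equations, Montanari and Subag [8] proved that gradient flow converges at small $\alpha$. Subag [9] proved that the volume of the zero set concentrates, and Kent-Dobias [10] computed its average Euler characteristic.

To our knowledge, it has not been asked how far the law of the solution found is from the Gibbs measure. The DMFT correlation functions do not settle this. The weight of a solution is an $M$-dimensional integral over its basin, so one would expect a relative entropy of order $N$ at every fixed $\alpha>0$.

The purpose of this work is to compute this entropy. We treat continuous time gradient flow, with $\alpha$ and $p_0/p_G$ below a small constant that we do not evaluate, and we discard an event of exponentially small probability. In this regime we prove the following.

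(i) For $p_0=0$ the relative entropy is at most $C\alpha$, so it is not extensive. Edwards' hypothesis holds up to a total variation error $C\sqrt\alpha$, with a number of non-linear constraints proportional to $N$.

(ii) For $p_0>0$ the relative entropy is $M^2p_0^4/N$ to leading order in the two small parameters, up to a bounded term. To this order, gradient descent multiplies the Gibbs weight by $\exp(-p_0^2|\sum_\mu\nabla h_\mu|^2)$, where the $h_\mu$ are the gap variables. When both parameters tend to zero, the average total variation distance to the Gibbs measure is $\operatorname{erf}(Mp_0^2/2\sqrt N)+o(1)$.

(iii) When $N\to\infty$ and then $\alpha\to0$, the asymptotic relaxation rate has a sharp transition at $p_0=\sqrt{p_G}$, where one eigenvalue of the Hessian leaves the bulk. An isolated mode of this kind was observed numerically in the perceptron near jamming [11].

The proof writes the basin volume as a partition function, using Liouville's formula in the spirit of [12]. In the planted ensemble [18], the logarithmic Sobolev inequality [13] bounds the entropy by overlaps between two trajectories that end at the same solution. The main step is to show that these overlaps are of order $N^{-1/2}$, apart from a contribution of the target. For this we combine Hamiltonian Monte Carlo [14] with Gaussian conditioning [15].

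In Sec. 2 we define the model and the measures to be compared. Sec. 3 derives the basin volume and Sec. 4 the overlap estimate. The results are stated precisely and proved in Sec. 5, and Sec. 6 lists some open problems.

## 2 The model and the dynamics

### 2.1 The model

We rescale the configurations of [2] so that $x$ lies on the unit sphere of $\mathbb R^N$, with uniform probability measure $\sigma$. Let $J^1,\dots,J^M$ be independent GOE matrices with $\mathbb E(J^\mu_{ij})^2=(1+\delta_{ij})/N$. The gaps $h_\mu=\frac{\sqrt N}{2}\,x\cdot J^\mu x$ have covariance $G(z)=z^2/2$. We keep the diagonal entries so that this is exact. For $p_0\ge0$ set

$$n=N-1,\qquad u=\frac{(1,\dots,1)}{\sqrt M},\qquad p_G=\frac1{2\sqrt\alpha},\qquad b=\frac{p_0}{p_G},\qquad \Lambda=\frac{Nb^4}{16}=\frac{M^2p_0^4}{N}.$$

The residuals and the energy per degree of freedom are

$$r_\mu(x)=\frac{h_\mu-p_0}{\sqrt N}=\tfrac12\,x\cdot B^\mu x,\qquad B^\mu=J^\mu-bu_\mu I,\qquad e(x)=\tfrac12|r(x)|^2 .$$

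Let $K(x)$ be the $M\times M$ Gram matrix of the spherical gradients of the $r_\mu$, and let $Y=u\cdot Ku$. The zero temperature Gibbs measure $\pi_J$ and its tilted version $\pi_J^*$ are the probability measures

$$\pi_J(dx)=Z_J^{-1}\,\delta(r(x))\,\sigma(dx),\qquad \pi_J^*(dx)\propto e^{-Nb^2Y(x)/4}\,\pi_J(dx). \tag{1}$$

Here $\delta(r)\sigma$ is the surface measure on the regular solutions, weighted by $(\det K)^{-1/2}$ and divided by the area of the sphere. If $Z_J=0$ we set both measures equal to $\sigma$. In the variables of [2], $Nb^2Y/4=p_0^2|\sum_\mu\nabla h_\mu|^2$, with gradients taken along the sphere.

### 2.2 The dynamics

Gradient descent starts from $x_0\sim\sigma$ and follows

$$\dot x=-\mu(t)\,x-\sum_\nu r_\nu J^\nu x,\qquad \mu(t)=-2|r|^2-b\,u\cdot r . \tag{2}$$

The energy is analytic, so the flow has a limit $x_\infty$. We denote its law at fixed $J$ by $\nu_J$.

### 2.3 The planted ensemble

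By the Kac–Rice formula [16], $\bar Z=\mathbb EZ_J$ is the Gaussian density of $r(x)$ at $0$. The same formula shows that the planted law

$$P(d\xi,dJ)=\bar Z^{-1}Z_J\,\pi_J(d\xi)\,\mathbb P(dJ)$$

is obtained by drawing $\xi\sim\sigma$ and conditioning $J$ on $r(\xi)=0$. In an orthonormal frame whose last vector is the solution $\xi$, write

$$B^\mu=\begin{pmatrix}T^\mu-bu_\mu I_n&a_\mu\\ a_\mu^{\mathsf T}&0\end{pmatrix}.$$

Let $A$ be the $M\times n$ matrix with rows $a_\mu$, so that $K(\xi)=AA^{\mathsf T}$. We call $\omega=(A,T)$ the local disorder, and give it the Euclidean norm $|\omega|^2=\operatorname{tr}AA^{\mathsf T}+\frac12\sum_\mu\operatorname{tr}(T^\mu)^2$. Under $P$, $\omega$ has density proportional to $e^{-N|\omega|^2/2}$. All densities below are functions of $\omega$ that do not depend on the frame. Relative entropies are therefore the same for $\omega$ and for $(\xi,J)$.

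We also set $P^*\propto e^{-Nb^2Y/4}P$. It is Gaussian, and differs from $P$ only in that the variance of $A^{\mathsf T}u$ is divided by $1+b^2/2$. Given $J$, the law of $\xi$ is $\pi_J$ under $P$ and $\pi_J^*$ under $P^*$.

**Conventions.** Constants $C,c$ are absolute. The parameter $\epsilon$ is smaller than an absolute constant, and $C_\epsilon,c_\epsilon$ depend only on it. We always assume $M\ge1$ and $\alpha,b\le\eta$, where $\eta$ is small enough in terms of $\epsilon$. In particular $1/N\le\alpha$ is small. An event is *overwhelming* if it fails with probability at most $C_\epsilon e^{-c_\epsilon N}$. For the relative entropy we use the standard inequalities

$$\mathbb E_QF\le D(Q\|P)+\log\mathbb E_Pe^F,\qquad Q(\mathcal B)\log\frac1{P(\mathcal B)}\le D(Q\|P)+\log2 . \tag{3}$$

**Lemma 1.** $\operatorname{Var}(Z_J/\bar Z)\le C(\alpha+b^2)$.

*Proof.* Let $q$ be the overlap of two uniform points. The two-point Kac–Rice formula, as in [8, 9], gives

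$$\frac{\mathbb EZ_J^2}{\bar Z^2}=\mathbb E\Big[(1-q^4)^{-M/2}\exp\Big(\frac{Nb^2}{2}\frac{q^2}{1+q^2}\Big)\Big]\le\mathbb E(1-q^2)^{-N(\alpha+b^2)/2}.$$

Since $q^2\sim\mathrm{Beta}(\frac12,\frac n2)$, the last expectation is at most $1+C(\alpha+b^2)$. ∎

In this integral the point $q=0$ becomes unstable at $p_0=p_G$. For $\alpha=1/4$ this is the replica symmetry breaking point $p_G=1$ of [1, 2]. Below, $p_G$ serves only as a unit.

## 3 The volume of a basin of attraction

### 3.1 Coordinates on a basin

For $f\in\mathbb R^M$ and $v,v'\in\mathbb R^n$ write

$$T(v,v')=(v\cdot T^\mu v')_\mu,\qquad T^*(f,v)=\sum_\mu f_\mu T^\mu v,\qquad \tau=(\operatorname{tr}T^\mu)_\mu,\qquad S=\sum_\mu(B^\mu)^2 .$$

There is an absolute constant $L\ge2$ such that the following event is overwhelming:

$$\sup_{|f|=1}\Big\|\sum_\mu f_\mu J^\mu\Big\|_{\rm op}\le\frac L4,\qquad |(\operatorname{tr}J^\mu)_\mu|\le\frac{L\sqrt N}4,\qquad \Big\|\sum_\mu(J^\mu)^2-MI\Big\|_{\rm op}\le\frac{L\sqrt N}4 . \tag{4}$$

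Indeed, for fixed unit vectors $f$ and $x$ we have $\sum_\mu f_\mu\,x\cdot J^\mu x\sim\mathcal N(0,2/N)$ and $N\sum_\mu|J^\mu x|^2\sim\chi^2_{Mn}+2\chi_M^2$. Also $\operatorname{tr}J^\mu\sim\mathcal N(0,2)$. Gaussian and Bernstein tail bounds, with a union bound over $\frac14$-nets, give (4).

Let $\mathcal G$ be the open set of local disorders with

$$\|K-I\|_{\rm op}<\epsilon,\qquad \sup_{|v|=|v'|=1}|T(v,v')|<L,\qquad |\tau|<L\sqrt N,\qquad \|S-MI\|_{\rm op}<L\sqrt N. \tag{5}$$

Define $\mathcal G_0$ in the same way with $\epsilon/2$ and $L/2$. On the event (4), every solution satisfies the last three conditions of $\mathcal G_0$. On $\mathcal G$, a first order variation $\delta\omega$ gives

$$\|\delta K\|_{\rm op}\le C|\delta\omega|,\qquad |\delta\tau|+\|\delta S\|_{\rm op}\le C\sqrt N\,|\delta\omega|, \tag{6}$$

where we used $\|\sum_\mu B^\mu\delta B^\mu\|_{\rm op}\le C\|S\|_{\rm op}^{1/2}|\delta\omega|$.

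Near a solution write $x=\beta\xi+v$, with $v\perp\xi$ and $\beta=\sqrt{1-|v|^2}$. Then

$$r=\beta Av+\tfrac12T(v,v)-\tfrac12|v|^2bu,\qquad \dot v=-\beta A^{\mathsf T}r-T^*(r,v)-\mu v=:-A^{\mathsf T}Av+F(v). \tag{7}$$

We label the trajectories that converge to $\xi$ by a vector $y\in\mathbb R^M$, through

$$v(t)=A^{\mathsf T}K^{-1}e^{-tK}y-\int_t^\infty e^{(t'-t)A^{\mathsf T}A}F(v(t'))\,dt' . \tag{8}$$

In Sec. 4 we will need to control (8) in norms stronger than the Euclidean one, so we do all the estimates at once. Fix $\kappa=1/(10L)$ and $R=10\epsilon/\kappa$. Consider the five maps

$$Av,\qquad A^{\mathsf T}f,\qquad \epsilon^{-1}(K-I)f,\qquad T(v,v'),\qquad T^*(f,v). \tag{9}$$

A pair of norms $\|\cdot\|$ on $\mathbb R^M$ and $\mathbb R^n$ is *admissible* if $|\cdot|\le\|\cdot\|$, if $\|bu\|\le\epsilon$, and if the maps (9) have norm at most $1/\kappa$. The Euclidean norm is admissible for $\omega\in\mathcal G$.

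The dual norm satisfies $\|\cdot\|_*\le|\cdot|$. The list (9) is closed under transposition, so the same bounds hold when the output and any one input are measured in $\|\cdot\|_*$. For a variation of the disorder we put

$$[\delta\omega]=\sup\big\{|f\cdot\delta A\,v|+|f\cdot\delta T(v,v')|:\ \|f\|,\|v\|,\|v'\|\le1\big\}.$$

This bounds the norms of $\delta A$, $\delta A^{\mathsf T}$, $\delta T$ and $\delta T^*$ as maps from $\|\cdot\|$ to $\|\cdot\|_*$.

**Lemma 2.** Let $\omega\in\mathcal G$, let $\|\cdot\|$ be admissible and let $\|y\|\le R$. Then (8) has a unique solution with $\sup_{t\ge0}e^{0.9t}\|v(t)\|\le c$. It solves (7), is smooth in $(y,\omega)$, and does not depend on the norm. Write $r(t)=e^{-tK}y+r_2(t)$ and $\Delta=\|\delta y\|_*+\|y\|[\delta\omega]$. Then

$$\begin{aligned}\|v\|+\|r\|&\le C\|y\|e^{-0.9t},&\qquad\|r_2\|&\le C\|y\|^2e^{-1.8t},\\ \|\delta v\|_*+\|\delta r\|_*&\le C\Delta e^{-0.9t},&\|\delta r_2\|_*&\le C\|y\|\Delta e^{-1.8t}.\end{aligned}\tag{10}$$

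*Proof.* The operator $K-I$ has norm at most $\epsilon/\kappa\le1/20$, and $e^{tA^{\mathsf T}A}=I+\int_0^tA^{\mathsf T}e^{t'K}A\,dt'$. Hence $K^{-1}$, $e^{-tK}$ and $e^{tA^{\mathsf T}A}$ have norms at most $C$, $Ce^{-0.9t}$ and $Ce^{1.1t}$, both for $\|\cdot\|$ and for $\|\cdot\|_*$. By the resolvent identity and Duhamel's formula, their variations obey the same bounds times $[\delta\omega]$, as maps from $\|\cdot\|$ to $\|\cdot\|_*$.

Every term of $F(v)$ is built from the maps (9), scalar products, $\beta$ and $bu$, and contains at least two factors $v$. So for $\|v\|\le\frac12$,

$$\|F(v)\|\le C\|v\|^2,\qquad \|\partial_vF\,\delta v\|\le C\|v\|\|\delta v\|,\qquad \|\delta F\|_*\le C\|v\|\|\delta v\|_*+C\|v\|^2[\delta\omega].$$

The same bounds hold for $r-Av$.

We have $\int_t^\infty e^{1.1(t'-t)-1.8t'}dt'\le Ce^{-1.8t}$. The right side of (8) is therefore a contraction of the stated ball, and it depends smoothly on the parameters. This gives existence, uniqueness, smoothness and the first line of (10). The solution also lies in the corresponding Euclidean ball, so it does not depend on the norm. Differentiating (8) in $t$ gives (7).

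Now vary (8). In the norm $\sup_te^{0.9t}\|\cdot\|_*$, the term containing $\delta v$ has coefficient $C\|y\|\le\frac12$, and the other terms are at most $C\Delta$. This bounds $\delta v$. The variations of the integral in (8) and of $r-Av$ are then at most $C\|y\|\Delta e^{-1.8t}$, which gives the rest. ∎

Let $\Psi(\xi,y)$ be the initial point of this trajectory.

**Lemma 3.** With overwhelming probability, $x_\infty$ is a solution with local disorder in $\mathcal G_0$, and $x_0=\Psi(x_\infty,y)$ for some $|y|\le\epsilon$.

*Proof.* Convergence follows from the usual small $\alpha$ argument, see [8]. The Jacobian of $r$ at $x_0$ is an $M\times n$ matrix of independent $\mathcal N(0,1/N)$ entries, and $r(x_0)\sim\mathcal N(-bu/2,I/2N)$. So for a small absolute constant $c_0$, it is overwhelming that (4) holds, that $\|K(x_0)-I\|_{\rm op}\le\epsilon/4$ and that $|r(x_0)|\le c_0\epsilon$.

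By (4), $K(x)$ is $C$-Lipschitz in operator norm. As long as $\|K-I\|_{\rm op}<\epsilon/2$, the equation $\dot r=-K(x)r$ gives $|\dot x|\le2|r|\le2c_0\epsilon e^{-0.9t}$. The path then has length at most $3c_0\epsilon$, so $\|K-I\|_{\rm op}$ never exceeds $\epsilon/3$. Hence $\xi=x_\infty$ has local disorder in $\mathcal G_0$, and $|v(t)|\le3c_0\epsilon e^{-0.9t}$.

Variation of constants gives (8) with its first term replaced by $e^{-tA^{\mathsf T}A}v_*$, where $v_*=v(0)+\int_0^\infty e^{tA^{\mathsf T}A}F\,dt$. Since $v(t)\to0$, the vector $v_*$ is orthogonal to $\ker A$. Thus $v_*=A^{\mathsf T}K^{-1}y$, with $|y|=|Av_*|\le Cc_0\epsilon\le\epsilon$. Uniqueness in Lemma 2 concludes the proof. ∎

### 3.2 The basin volume as a partition function

Along the trajectory labelled by $y$, define

$$\mathcal E=-\int_0^\infty\mu(t)\,dt,\qquad \mathcal L=\int_0^\infty\big[(\tau+bu-4r)\cdot r+(x-\xi)\cdot(S-MI)(x+\xi)\big]dt,$$

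and set $W(y,\omega)=-N\mathcal E+\mathcal L$.

**Proposition 4.** For every $J$, the map $\Psi$ is injective on $\{(\xi,y):\omega\in\mathcal G,\ |y|<R\}$, and in these coordinates

$$\sigma(dx_0)=e^{W(y,\omega)}\,dy\ \delta(r(\xi))\,\sigma(d\xi). \tag{11}$$

*Proof.* The point $x_0$ determines $\xi=x_\infty$ and $y=\lim_te^{tK}r(t)$, which gives injectivity. Let $j(\xi,y)$ be the Jacobian of $\Psi$ from the measure $dy\,\delta(r)\sigma$ to $\sigma$. At $y=0$ we have $\Psi=\xi$ and $\partial_y\Psi=A^{\mathsf T}K^{-1}$. This map is normal to the solution manifold and multiplies volumes by $(\det K)^{-1/2}$. So $j(\xi,0)=1$.

By uniqueness, the flow acts on the coordinates as $(\xi,y)\mapsto(\xi,e^{-tK}y)$. Liouville's formula gives

$$j(\xi,y)\exp\Big(-\int_0^t\nabla^2e(x(t'))\,dt'\Big)=j(\xi,e^{-tK}y)\,e^{-t\operatorname{tr}K},$$

where $\nabla^2$ is the Laplacian of the sphere. The energy is homogeneous of degree four, so

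$$\nabla^2e=x\cdot Sx+(\tau-nbu)\cdot r-2(N+2)|r|^2 .$$

Moreover $\xi\cdot S\xi=\operatorname{tr}K$. Letting $t\to\infty$ gives $j=e^W$. ∎

The weight of a solution, relative to $\delta(r)\sigma$, is therefore

$$\rho(\omega)=\int_{|y|<R}e^{W(y,\omega)}\,dy .$$

Its extensive part is governed by the time integral of the Lagrange multiplier. We next estimate the derivatives of $W$. We identify an $M\times n$ matrix with a local disorder having $T=0$, and set

$$w=y+\tfrac12bu,\qquad \theta=-\nabla_\omega\mathcal E+\tfrac12b^2uu^{\mathsf T}A .$$

**Lemma 5.** Under the assumptions of Lemma 2,

$$\|\nabla_y\mathcal E-2w\|\le C\epsilon^2,\qquad |(\theta-2ww^{\mathsf T}A)\cdot\delta\omega|\le C\epsilon^3[\delta\omega], \tag{12}$$

$$|\nabla_y\mathcal L|\le C\sqrt N,\qquad |\nabla_\omega\mathcal L|\le C\sqrt N\,|y| . \tag{13}$$

*Proof.* Inserting $r=e^{-tK}y+r_2$ in (2) gives

$$\mathcal E=(y+bu)\cdot K^{-1}y+\int_0^\infty(4e^{-tK}y+2r_2+bu)\cdot r_2\,dt .$$

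By (10), the variation of the integral is at most $C\epsilon^2\Delta$. The variation of the first term is

$$2w\cdot K^{-1}\delta y-(y+bu)\cdot K^{-1}\delta K\,K^{-1}y.$$

Replacing $K^{-1}$ by $I$ costs at most $C\epsilon^2\|\delta y\|_*+C\epsilon^3[\delta\omega]$. Since $\delta K=\delta A\,A^{\mathsf T}+A\,\delta A^{\mathsf T}$ is symmetric,

$$(y+bu)\cdot\delta K\,y=2\,w\cdot\delta A\,A^{\mathsf T}w-\tfrac12b^2\,u\cdot\delta A\,A^{\mathsf T}u .$$

This proves both parts of (12), the first one by duality. For (13), use (10) in the Euclidean norm together with (5) and (6). They give $|\delta\mathcal L|\le C\sqrt N(|\delta y|+|y||\delta\omega|)$. ∎

## 4 Two replicas in the same basin

By (6), the cutoff $\phi(\omega)=(1-\operatorname{dist}(\omega,\mathcal G_0)/c\epsilon)_+$ has compact support in $\mathcal G$. Define the probability measure

$$Q=m_Q^{-1}\,\bar Z\,\phi^2\rho\,P ,$$

where $m_Q$ is the normalization. By Proposition 4, $m_QQ$ is dominated by the law of $(x_\infty,J)$. By Lemma 3, $1-m_Q\le C_\epsilon e^{-c_\epsilon N}$. The entropies

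$$D=D(Q\|P),\qquad D^*=D(Q\|P^*)$$

are finite, because the densities are bounded.

Let $\langle\cdot\rangle$ be the average over the *basin measure* $\rho^{-1}e^W\mathbf 1_{|y|<R}\,dy$. By (11), the joint law of $(\omega,y)$ under $Q$ is at most $m_Q^{-1}$ times the one produced by gradient descent. By (10), $|y|\le2|r(x_0)|$. Therefore

$$\mathbb E_Q\langle|y|^2\rangle\le C(\alpha+b^2),\qquad \mathbb E_Q\langle\mathbf 1_{|y|>\epsilon}\rangle\le C_\epsilon e^{-c_\epsilon N}. \tag{14}$$

This section proves the following estimate.

**Proposition 6.**
$$\mathbb E_Q|\langle\theta\rangle|^2\le C\epsilon^2b^4+C_\epsilon(\alpha+b^2)\frac{1+D}{N}.$$

### 4.1 Sampling a basin

We first represent a sample of the basin measure in terms of independent Gaussian vectors. Let $k=\lceil\log N\rceil$. Draw seeds $g_0,\dots,g_k\sim\mathcal N(0,I_M/2N)$ independently of $\omega$. Draw $y_k$ from the basin measure, independently of the seeds. For $j=k-1,\dots,0$, solve

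$$\ddot y=\frac1{2N}\nabla_yW,\qquad y(0)=y_{j+1},\qquad\dot y(0)=g_j .\tag{15}$$

Put $y_j=y(\pi/2)$ if the trajectory stays in $\{|y|<R\}$ up to that time, and $y_j=y_{j+1}$ otherwise.

This is Hamiltonian Monte Carlo [14]. On the initial data that do not exit, the flow followed by velocity reversal is an involution. It preserves volume and the density $e^{W-N|\dot y|^2}$. Hence every $y_j$ is distributed according to the basin measure. By (14), the event

$$\mathcal A=\{|y_k|\le\epsilon,\ \ |g_j|\le\epsilon\text{ for all }j\}$$

is overwhelming when $\omega\sim Q$.

We now define *trees of level $j$*, for $0\le j\le k$. They are formal expressions with values in $\mathbb R^M$ or $\mathbb R^n$, generated by three rules.

- The leaves $g_j/\epsilon$ and $bu/\epsilon$ are trees of level $j$.
- Applying $\kappa$ times one of the maps (9) to trees of level $j$ gives a tree of level $j$.
- For $j<k$, multiplying a tree of level $j+1$ by $\kappa$ gives a tree of level $j$.

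The *size* of a tree is the number of operations it uses. A tree of size $m$ is a word of length at most $2m+1$ in eight symbols, so each level has at most $9^{2m+1}$ of them. For $\omega\in\mathcal G$ each operation has Euclidean norm at most $\kappa L=1/10$, and on $\mathcal A$ each leaf has length at most one. Thus a tree $z$ of size $m$ satisfies

$$|z|\le10^{-m}\times(\text{the length of any one of its leaves}). \tag{16}$$

Let $d_j=\min(1,\kappa^{-j}\epsilon^{-2}N^{-1/2})$. In each of the two spaces, let $\mathcal C_j$ be the closed symmetric convex hull of the trees of level $j$ and of the Euclidean ball of radius $d_j$. Let $\|\cdot\|_j$ be the norm with unit ball $\mathcal C_j$.

**Lemma 7.** For $\omega\in\mathcal G$, on $\mathcal A$, the norms $\|\cdot\|_j$ are admissible and $\|y_0+\frac12bu-g_0\|_0\le C\epsilon^2$.

*Proof.* By (16), $\mathcal C_j$ lies in the Euclidean unit ball. The maps (9), multiplied by $\kappa$, send trees to trees. If one argument lies in the ball of radius $d_j$ and any other in $\mathcal C_j$, the output lies in that ball. Admissibility follows by multilinearity. By construction we also have

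$$\|g_j\|_j\le\epsilon,\qquad \|\cdot\|_j\le\kappa^{-1}\|\cdot\|_{j+1},\qquad\|\cdot\|_j\le\epsilon^2\sqrt N\,|\cdot|,\qquad\|\cdot\|_k=|\cdot| .$$

Suppose $\|y_{j+1}\|_{j+1}\le2\epsilon$, which holds for $j=k-1$. Then $\|y_{j+1}\|_j\le R/5$. While $\|y\|_j<R$, Lemma 5 turns (15) into $\|\ddot w+w\|_j\le C\epsilon^2$. Therefore

$$\|w(t)-w(0)\cos t-g_j\sin t\|_j\le C\epsilon^2 .$$

This keeps $\|y(t)\|_j$ below $R/2$ on $[0,\pi/2]$, so the trajectory does not exit. At $t=\pi/2$ we get $\|y_j+\frac12bu-g_j\|_j\le C\epsilon^2$. In particular $\|y_j\|_j\le2\epsilon$, and the induction continues. ∎

### 4.2 Decoupling

Run a second copy of this construction, independent of the first given $\omega$, and mark it with primes. The two replicas share only the leaf $bu$. The next lemma shows that this leaf is their only source of macroscopic overlap.

**Lemma 8.** Let $z$ and $z'$ be trees of level $0$ of the two replicas, of sizes $m$ and $m'$, with values in the same space. Suppose that $z'$ has no leaf $bu/\epsilon$. If $\omega\sim Q$, then

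$$\mathbb E\big[(z\cdot z')^2\,\mathbf 1_{\mathcal A\cap\mathcal A'}\big]\le C_\epsilon\,\frac{(m+1)^2(m'+1)^4}{10^{2(m+m')}}\,(\alpha+b^2)\,\frac{1+D}N .$$

*Proof.* Condition on the seeds $g_j$ and on the lengths $|g_j'|$. We may assume that all seeds have length at most $\epsilon$. Let $\ell,\ell'\le1$ be the largest lengths of a leaf of $z$ and of $z'$.

*Resampling.* Suppose first that $\omega\sim P$. List the subtrees of $z$ in order of evaluation, inserting $A^{\mathsf T}f$ before each use of $Kf$. Whenever a vector joins the list, reveal the values of $A$, $A^{\mathsf T}$, $T$ and $T^*$ on all listed vectors and pairs. These values are linear functionals of $\omega$, chosen using only earlier answers. Let $\mathcal H$ be their span.

Given the answers, the component of $\omega$ orthogonal to $\mathcal H$ is still a centered Gaussian with variance $1/N$ in each direction. This follows by conditioning on one answer at a time [15]. Replace the component in $\mathcal H$ by a fresh Gaussian of the same variance, and call the result $\tilde\omega$. It has law $P$ and is independent of the answers. A tilde will denote evaluation at $\tilde\omega$.

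Let $\Pi$ be the orthogonal projection of $\mathbb R^M\oplus\mathbb R^n$ onto the span of the listed vectors. Let $\Pi^+$ be the projection onto the span of these vectors and of their images under $A$ or $A^{\mathsf T}$. It is determined by the answers and has rank at most $6m+2$.

Let $\mathcal U$ consist of the vectors $\tilde z_1$, for all subtrees $z_1$ of $z'$, and of their images under $\tilde A$, $\tilde A^{\mathsf T}$ and $\tilde K$. With the convention $0/0=0$, put

$$\zeta=\max_{a\in\mathcal U}\frac{|\Pi^+a|}{|a|}.$$

Since $z'$ does not contain $u$, the law of each $a\in\mathcal U$ is rotation invariant. Each is also independent of $\Pi^+$. For a uniform unit vector $\hat a\in\mathbb R^d$ and a projection $\Pi^+$ of rank $p$, the moments of $d|\Pi^+\hat a|^2$ are bounded by those of $\chi^2_p$. Hence $\mathbb E\exp(d|\Pi^+\hat a|^2/4)\le2^{p/2}$. In our case $d\ge M$. Finally, the event $\tilde{\mathcal A}$ that $\tilde\omega$ satisfies the first two conditions in (5) is overwhelming.

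*Change of measure.* Now let $\omega\sim Q$ and build $\tilde\omega$ by the same rule. The joint law of all variables has relative entropy $D$ with respect to the previous one. By (3),

$$\mathbb E\zeta^2\le C(m+1)(m'+1)\frac{1+D}M,\qquad \Pr(\tilde{\mathcal A}^c)\le C_\epsilon\frac{1+D}N . \tag{17}$$

*Stability.* Work on $\tilde{\mathcal A}$. Because $\omega-\tilde\omega\in\mathcal H$, the form $f\cdot(T-\tilde T)(v,v')$ vanishes when two of its three arguments lie in $\ker\Pi$. Hence

$$|(T-\tilde T)(v,v')|\le C\big(|\Pi v||v'|+|v||\Pi v'|\big),$$

and likewise for $T^*$.

Similarly $(I-\Pi)(A-\tilde A)(I-\Pi)=0$, that is,

$$(A-\tilde A)v=(I-\Pi)(A-\tilde A)\Pi v+\Pi Av-\Pi\tilde Av .$$

The definition of $\Pi^+$ gives $|\Pi Av|\le2|\Pi^+v|$. So $|(A-\tilde A)v|\le C(|\Pi^+v|+|\Pi^+\tilde Av|)$, and likewise for $A^{\mathsf T}$. For $K$ we use $K-\tilde K=A(A-\tilde A)^{\mathsf T}+(A-\tilde A)\tilde A^{\mathsf T}$.

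Consider now any operation of $z'$, applied to its inputs evaluated at $\tilde\omega$. By these bounds, switching that operation from $\tilde\omega$ to $\omega$ changes its output by at most $C_\epsilon\zeta$ times the product of the input lengths. Switch the operations one at a time, starting from the root, and use (16). This gives

$$|z'-\tilde z'|\le C_\epsilon\,m'\,10^{-m'}\ell'\zeta .$$

Since $z$ is in the range of $\Pi^+$, we obtain

$$|z\cdot z'|\le|z|\big(|\Pi^+\tilde z'|+|z'-\tilde z'|\big)\le C_\epsilon(m'+1)\,10^{-m-m'}\ell\ell'\zeta .$$

Outside $\tilde{\mathcal A}$ we use $|z\cdot z'|\le10^{-m-m'}\ell\ell'$.

Apply (17) and then average over the seeds. The variables $\ell$ and $\ell'$ are independent, with $\mathbb E\ell^2\le C_\epsilon(m+1)(\alpha+b^2)$ and $\mathbb E\ell'^2\le C_\epsilon(m'+1)\alpha$. The identity $\alpha/M=1/N$ finishes the proof. ∎

### 4.3 Proof of Proposition 6

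On $\mathcal A\cap\mathcal A'$, let $\Theta\le1$ be the supremum of $|a\cdot a'|$ over $a\in\mathcal C_0$ and $a'\in\mathcal C_0'$ in the same space. It suffices to consider the generators of these convex sets. There are three cases.

- Two trees that both contain $bu$ have overlap at most $b^2/\epsilon^2$, by (16).
- For the other pairs of trees we sum the bound of Lemma 8, exchanging the replicas if needed. The sum converges because there are at most $9^{2m+1}$ trees of size $m$.
- Pairs involving a ball of radius $d_0$ contribute at most $C_\epsilon d_0^2(\alpha+b^2)+d_0^4\le C_\epsilon(\alpha+b^2)/N$ to the second moment, again by (16).

Thus

$$\mathbb E\big[\Theta^2\mathbf 1_{\mathcal A\cap\mathcal A'}\big]\le\frac{b^4}{\epsilon^4}+C_\epsilon(\alpha+b^2)\frac{1+D}N . \tag{18}$$

Put $\theta_0=\theta(y_0)-2g_0g_0^{\mathsf T}A$. Then $\langle\theta\rangle=A/N+\mathbb E[\theta_0|\omega]$, and $|A/N|^2\le2\alpha/N$. By (12) in the Euclidean norm, $\mathbb E[|\theta_0|^2|\omega]\le C$. By Cauchy–Schwarz, the event $\mathcal A^c$ therefore contributes an exponentially small amount.

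On $\mathcal A$, Lemmas 5 and 7 give $|\theta_0\cdot\delta\omega|\le C\epsilon^3[\delta\omega]$, with the bracket computed from $\|\cdot\|_0$. The same holds for the second replica, with its own bracket $[\cdot]'$.

For $f,v,v'\in\mathcal C_0$, the functionals $f\cdot\delta A\,v$ and $f\cdot\delta T(v,v')$ are represented by the local disorders $(fv^{\mathsf T},0)$ and $(0,f\otimes(vv'^{\mathsf T}+v'v^{\mathsf T}))$. Their primed brackets are at most $2\Theta^2$. Hence $[\theta_0']\le C\epsilon^3\Theta^2$, and so $|\theta_0\cdot\theta_0'|\le C\epsilon^6\Theta^2$. Finally,

$$\big|\mathbb E[\theta_0\mathbf 1_{\mathcal A}|\omega]\big|^2=\mathbb E[\theta_0\cdot\theta_0'\,\mathbf 1_{\mathcal A\cap\mathcal A'}|\omega],$$

and (18) gives the result. ∎

## 5 Results on the measure selected by gradient descent

### 5.1 Relative entropy

For rare disorder the flow stops at positive energy. A bound on the average entropy therefore requires an exponentially small modification of $\nu_J$.

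**Theorem 9.** For every $\gamma\in(0,1)$ there are $\eta,c_\gamma,C_\gamma>0$ with the following property. If $1\le M\le\eta N$ and $0\le p_0\le\eta p_G$, there are probability measures $\hat\nu_J$ with $\mathbb E\|\nu_J-\hat\nu_J\|_{\rm TV}\le C_\gamma e^{-c_\gamma N}$ such that, with $\Lambda=M^2p_0^4/N$,

$$(1-\gamma)\Lambda-C_\gamma\le\mathbb E\,D(\hat\nu_J\|\pi_J)\le(1+\gamma)\Lambda+C_\gamma\alpha, \tag{19}$$

$$\mathbb E\,D(\hat\nu_J\|\pi_J^*)\le\gamma\Lambda+C_\gamma\alpha . \tag{20}$$

The second bound identifies the bias: the tilt in (1) removes all but a fraction $\gamma$ of the leading term.

*Proof. Upper bounds.* The Gaussian measure $P^*$ has variance at most $1/N$ in every direction. The logarithmic Sobolev inequality [13] states that

$$D^*\le\frac1{2N}\,\mathbb E_Q\Big|\nabla_\omega\log\frac{dQ}{dP^*}\Big|^2 .$$

Here

$$\nabla_\omega\log\frac{dQ}{dP^*}=N\langle\theta\rangle+\langle\nabla_\omega\mathcal L\rangle+\frac{2\nabla\phi}{\phi}.$$

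The first term is controlled by Proposition 6. The second has mean square at most $CN(\alpha+b^2)$, by (13) and (14). The third has mean square $4m_Q^{-1}\mathbb E_P[\bar Z\rho|\nabla\phi|^2]$. This is exponentially small by Proposition 4 and Lemma 3, because $|\nabla\phi|\le C/\epsilon$ and $\nabla\phi=0$ on $\mathcal G_0$. We obtain

$$D^*\le C\epsilon^2\Lambda+C_\epsilon(\alpha+b^2)(1+D). \tag{21}$$

To close this inequality, write

$$D=D^*+D(P^*\|P)+\tfrac14Nb^2\,(\mathbb E_{P^*}Y-\mathbb E_QY).$$

A Gaussian computation gives

$$D(P^*\|P)=\frac n2\Big[\log\Big(1+\frac{b^2}2\Big)-\frac{b^2}{2+b^2}\Big]\le\Lambda.$$

Under $P^*$ we have $N(1+b^2/2)Y\sim\chi^2_n$, so $\log\mathbb E_{P^*}e^{-t(Y-\mathbb E_{P^*}Y)}\le t^2/N$ for $t\ge0$. By (3), $\mathbb E_{P^*}Y-\mathbb E_QY\le2\sqrt{D^*/N}$. Hence

$$D\le\big(\sqrt\Lambda+\sqrt{D^*}\big)^2. \tag{22}$$

Take $\eta$ so small that $C_\epsilon(\alpha+b^2)\le\epsilon^2$ in (21). Insert $D\le2\Lambda+2D^*$ and absorb $D^*$ on the left. Since $b^2=4\sqrt{\Lambda/N}\le4\sqrt{\alpha\Lambda}$, we get

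$$D^*\le C\epsilon^2\Lambda+C_\epsilon\alpha . \tag{23}$$

We now fix $\epsilon$ with $\epsilon^2\le c\gamma^3$.

It remains to condition on $J$. Let $\nu_J^\circ=\phi^2\rho\,\delta(r)\sigma\le\nu_J$, and let $m_J$ be its mass, so that $\mathbb Em_J=m_Q$. Define

$$\hat\nu_J=\nu_J^\circ+(1-m_J)\pi_J^* .$$

Then $\mathbb E\|\nu_J-\hat\nu_J\|_{\rm TV}\le1-m_Q$. The conditional law of $\xi$ given $J$ under $Q$ is $\nu_J^\circ/m_J$. Convexity and the chain rule for relative entropy give

$$\mathbb ED(\hat\nu_J\|\pi_J^*)\le D^*,\qquad \mathbb ED(\hat\nu_J\|\pi_J)\le D+\mathbb E\big[(1-m_J)D(\pi_J^*\|\pi_J)\big].$$

We have $D(\pi_J^*\|\pi_J)\le N\sup Y\le N\|\sum_\mu u_\mu J^\mu\|_{\rm op}^2$, so the last term is exponentially small by Cauchy–Schwarz. Now (22) and (23) give both upper bounds.

*Lower bound.* We may assume that $\gamma$ is small and that $\Lambda$ exceeds a large constant depending on $\gamma$. Let

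$$\mathcal B=\{Y\le1-(1-\gamma)b^2/2\}.$$

Chernoff bounds for $\chi^2_n$ give

$$P(\mathcal B)\le2e^{-(1-2\gamma)\Lambda},\qquad P^*(\mathcal B^c)\le e^{-c\gamma^2\Lambda}.$$

By (3), (23) and the choice of $\epsilon$, we have $Q(\mathcal B^c)\le\gamma$. Hence

$$\mathbb E\,\hat\nu_J(\mathcal B)\ge1-2\gamma. \tag{24}$$

On the other hand, $\mathbb E[Z_J\pi_J(\mathcal B)]=\bar ZP(\mathcal B)$. By Lemma 1, $Z_J\ge\bar Z/2$ with probability at least $1-\gamma$. Markov's inequality then shows that, with probability at least $1-2\gamma$,

$$\pi_J(\mathcal B)\le4\gamma^{-1}e^{-(1-2\gamma)\Lambda}. \tag{25}$$

Apply the second inequality in (3) at fixed $J$ and average. This gives $\mathbb ED(\hat\nu_J\|\pi_J)\ge(1-6\gamma)\Lambda-C_\gamma$. Replacing $\gamma$ by $\gamma/6$ concludes the proof. ∎

### 5.2 Edwards' hypothesis and its breakdown

The following statements concern the unmodified law $\nu_J$.

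**Corollary 10.** (a) There are absolute constants $\eta,C>0$ such that, for $p_0=0$ and $1\le M\le\eta N$,

$$\mathbb E\|\nu_J-\pi_J\|_{\rm TV}\le C\sqrt\alpha .$$

In this regime, any sequence of events $\mathcal B_N$ for $(x,J)$ with $\mathbb E\pi_J(\mathcal B_N)\to0$ as $N\to\infty$ also has $\mathbb E\nu_J(\mathcal B_N)\to0$.

(b) Along any sequence with $M/N\to0$ and $p_0/p_G\to0$,

$$\mathbb E\|\nu_J-\pi_J\|_{\rm TV}=\operatorname{erf}\Big(\frac{Mp_0^2}{2\sqrt N}\Big)+o(1).$$

*Proof.* Part (a) follows from (19) with $\Lambda=0$, by Pinsker's inequality and by (3).

For (b), pass to a subsequence along which $\Lambda$ converges in $[0,\infty]$. If $\Lambda\to\infty$, then (24) and (25) hold eventually for every $\gamma$, so the distance tends to one.

Suppose that $\Lambda$ stays bounded. Since $\epsilon$ is arbitrary in (23), the law of $(x_\infty,J)$ is within $o(1)$ of $P^*$ in total variation. By Lemma 1, the law $\pi_J(d\xi)\mathbb P(dJ)$ is within $o(1)$ of $P$. So the average distance is $\|P^*-P\|_{\rm TV}+o(1)$. Under $P$,

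$$\log\frac{dP^*}{dP}=-\frac{b^2}4\chi_n^2+\frac n2\log\Big(1+\frac{b^2}2\Big)$$

is asymptotically $\mathcal N(-\Lambda,2\Lambda)$. Therefore $\|P^*-P\|_{\rm TV}=\mathbb E_P(1-dP^*/dP)_+=\operatorname{erf}(\sqrt\Lambda/2)+o(1)$. ∎

Thus, at fixed $p_0>0$ and $M=o(N)$, gradient descent is an asymptotically exact sampler if and only if $M=o(\sqrt N)$. At $p_0=0$ it is asymptotically exact for all $M=o(N)$.

### 5.3 The relaxation time

Let $\lambda$ be the smallest eigenvalue of $K(x_\infty)$. At a regular solution this is the smallest non-zero eigenvalue of the Hessian. On the event of Lemma 3 we have $r(t)=e^{-tK}y+O(e^{-1.8t})$, and by (11) the vector $y$ has a density given $(x_\infty,J)$. So, almost surely on that event and at fixed $N$,

$$-\lim_{t\to\infty}t^{-1}\log e(t)=2\lambda .$$

**Corollary 11.** (a) For $p_0=0$ and fixed, sufficiently small $\alpha$, we have $\lambda\to(1-\sqrt\alpha)^2$ in probability as $N\to\infty$.

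(b) Fix $s\ge0$ and set $p_0^2=s\,p_G$. Let $N\to\infty$ and then $\alpha\to0$. In probability,

$$\frac{1-\lambda}{\sqrt\alpha}\longrightarrow\begin{cases}2,&s\le1,\\ s+1/s,&s>1.\end{cases}$$

For the second smallest eigenvalue the limit is $2$ for every $s$. If the solution is drawn from $\pi_J$ instead, the limit for the smallest eigenvalue is also $2$ for every $s$.

*Proof.* Each singular value of $A$ is a 1-Lipschitz function of $\omega$. Gaussian concentration under $P^*$ and (3) give

$$\mathbb E_Q\big|\sqrt\lambda-\mathbb E_{P^*}\sqrt\lambda\big|\le\sqrt{2(D^*+\log2)/N}.$$

By (23), the right side is at most $C\epsilon b^2+o(1)$ as $N\to\infty$. In (a) we have $b=0$. In (b) we have $b^2=2s\sqrt\alpha$, and $\epsilon$ can be taken arbitrarily small as $\alpha\to0$. So the error is $o(\sqrt\alpha)$, and in both cases we may compute under $P^*$.

Under $P^*$, the matrix $K$ is a sample covariance matrix whose population eigenvalues all equal $1$, except for one equal to $a=(1+b^2/2)^{-1}$. By the theorem of Baik and Silverstein [17], its smallest eigenvalue tends to $a+\alpha a/(a-1)$ if $a<1-\sqrt\alpha$, and to $(1-\sqrt\alpha)^2$ otherwise. The next eigenvalue always tends to $(1-\sqrt\alpha)^2$.

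For $b^2=2s\sqrt\alpha$ the condition reads $s>1/(1-\sqrt\alpha)$, and the outlier equals $(1+s\sqrt\alpha)^{-1}-\sqrt\alpha/s$. Expanding in $\sqrt\alpha$ gives the limits for gradient descent.

Under $P$ there is no spike. Lemma 1 gives $\mathbb E\pi_J(\mathcal B)\le2P(\mathcal B)+C(\alpha+b^2)$ for every event $\mathcal B$, which proves the last claim. ∎

For small $\alpha$, gradient descent therefore has a transition of its own at $p_0=\sqrt{p_G}$, far below $p_G$. The slow mode beyond this point is produced by the dynamics, which selects solutions that are softer than typical ones.

## 6 Perspectives

We have compared the endpoint of gradient descent with the zero temperature Gibbs measure for small $\alpha$ and $p_0/p_G$. Several questions remain open.

- **The range of Edwards' hypothesis.** Our constants are not explicit, and we make no claim at the value $\alpha=1/4$ studied in [2]. At $p_0=0$ the entropy may stay bounded for all $\alpha<1$, or two replicas in one basin may acquire an overlap at a critical $\alpha$. A two-replica version of the DMFT could decide this.
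- **The slow mode near the rigidity transition.** The mode of Corollary 11 is a natural candidate for the divergence of the relaxation time measured in [2]. Following it that far requires a non-perturbative treatment of $\rho$.
- **Other covariances.** The proof uses that, at a solution, the only leaf shared by two replicas is $bu$. We expect the same for pure models of any degree. In mixed models the components of each degree need not vanish separately at a solution, and we expect an extensive entropy even at $p_0=0$.
- **Finite dimension.** The weight in (1) suggests a test in Vertex models. One can compare the gradient of the total perimeter after a quench with its value in equilibrated states of zero energy.

## References

[1] P. Urbani, *A continuous constraint satisfaction problem for the rigidity transition in confluent tissues*, arXiv:2208.11730.

[2] P. J. Kamali and P. Urbani, *Dynamical mean field theory for models of confluent tissues and beyond*, arXiv:2306.06420.

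[3] S. F. Edwards and R. B. S. Oakeshott, *Theory of powders*, Physica A 157, 1080 (1989).

[4] S. Martiniani, K. J. Schrenk, K. Ramola, B. Chakraborty and D. Frenkel, *Numerical test of the Edwards conjecture shows that all packings are equally probable at jamming*, Nature Phys. 13, 848 (2017).

[5] A. G. de G. Matthews, J. Hron, R. E. Turner and Z. Ghahramani, *Sample-then-optimize posterior sampling for Bayesian linear models*, NeurIPS Workshop on Advances in Approximate Bayesian Inference (2017).

[6] C. Mingard, G. Valle-Pérez, J. Skalse and A. A. Louis, *Is SGD a Bayesian sampler? Well, almost*, arXiv:2006.15191.

[7] A. Pakman, L. Kreimer and Y. Berchenko, *Revisiting the volume hypothesis*, arXiv:2606.31282.

[8] A. Montanari and E. Subag, *Solving systems of random equations via first and second-order optimization algorithms*, arXiv:2306.13326.

[9] E. Subag, *Concentration for the zero set of large random polynomial systems*, arXiv:2303.11924.

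[10] J. Kent-Dobias, *On the topology of solutions to random continuous constraint satisfaction problems*, arXiv:2409.12781.

[11] S. Hwang and H. Ikeda, *Force balance controls the relaxation time of the gradient descent algorithm in the satisfiable phase*, arXiv:1910.07307.

[12] G. M. Rotskoff and E. Vanden-Eijnden, *Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling*, Phys. Rev. Lett. 122, 150602 (2019).

[13] L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math. 97, 1061 (1975).

[14] S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, *Hybrid Monte Carlo*, Phys. Lett. B 195, 216 (1987).

[15] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. 325, 333 (2014).

[16] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009), Chapter 6.

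[17] J. Baik and J. W. Silverstein, *Eigenvalues of large sample covariance matrices of spiked population models*, J. Multivariate Anal. 97, 1382 (2006).

[18] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proc. FOCS, 793 (2008).
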